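# Sharp Limits on Row Space Recovery by Divide-and-Conquer LRR under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The DFC-LRR algorithm of Talwalkar et al. splits Low-Rank Representation (LRR) into subproblems of $l$ columns each. When the inliers are noiseless, $l$ may be logarithmic in the number of points $n$. We show that this guarantee does not extend to dense noise, even noise that is negligible in spectral norm, and we compute the loss exactly.

Our data are $n$ points in $\mathbb R^m$ from a fixed number of orthogonal subspaces of fixed dimension, with Gaussian coefficients, Gaussian noise and signal-to-noise ratio $\theta$ per signal direction. We assume $m\le n\le m^{O(1)}$, $1\ll\theta\ll\sqrt m$ and $l\to\infty$. Over all regularization parameters, the best limiting squared cosine between the column space of the output and the true row space is $s/(1+s)$, where $s=\lim l\theta^2n/(m(m+n))$. When $m=o(n)$, we also find the least segmentation error obtainable from that column space, for parameters tuned on the first block and the second-moment matrix. For any diverging number of blocks of diverging size, there are therefore data that LRR segments consistently while the DFC-LRR column space does no better than chance. An upper bound for incoherent matrices with comparable column norms, a well-conditioned leading part and a large spectral gap matches our lower bound on $l$ up to a logarithm.

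## 1 Introduction

Collections of faces, trajectories and other visual measurements are commonly modeled by a union of low-dimensional subspaces. *Subspace segmentation* is the task of grouping the points by subspace. Given a data matrix $M\in\mathbb R^{m\times n}$, the LRR method of Liu et al. [2, 3] solves

$$\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad M=MZ+S \tag{1}$$

and reads the segmentation from the column space of $Z$.

Talwalkar, Mackey, Mu, Chang and Jordan [1] scale this program by dividing the observations into $t$ blocks of $l=n/t$ columns, while every block keeps all of $M$ as its dictionary. For noiseless inliers mixed with outliers, they show that their algorithm, DFC-LRR, inherits the recovery guarantee of LRR with $l$ logarithmic in $n$. On real data, however, they observe that accuracy declines as $t$ grows.

This raises the question of whether small blocks still suffice when every point is noisy. Counting samples cannot settle it, because each subproblem sees the entire dataset through its dictionary. A lower bound has to come from the convex program itself, and it has to cover every $\lambda$, including values for which the solution has high rank. We make three contributions.

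**Row space recovery:** We prove a deterministic inequality that constrains a subproblem's solutions for all $\lambda$ at once. In the Gaussian model of Section 2.1 it yields the exact optimal accuracy $s/(1+s)$. The plain matrix product $M^\top C$, where $C$ is the block, has the same accuracy. Thus, however it is tuned, the subproblem gets no more from the dictionary than one multiplication would.

**Segmentation:** In the same model with $m=o(n)$, we bound the error of every rule applied to the first subproblem's minimum-norm solution, for any $\lambda$ computed from $C$ and $MM^\top$. The optimal error is the Bayes error of a fixed-dimensional Gaussian channel whose signal-to-noise ratio has dropped from $\theta$ to $s$.

**A matching guarantee:** Consider any matrix with comparable column norms, a well-conditioned leading rank-$r$ part of coherence $\mu$, and a small ratio $\eta=\sigma_{r+1}/\sigma_r$. Blocks of order $(\mu r+\eta^4\min(m,n))\log n$ suffice for approximate recovery. Our lower bound shows that the term $\eta^4\min(m,n)$ is necessary.

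The guarantees closest to ours are of a different kind. The exact recovery results for LRR [3] and DFC-LRR [1] require noiseless inliers. Liu et al. [4] give a near-recovery bound for the undivided program, and Mackey et al. [5] bound the effect of noise on divide-and-conquer methods for decomposable problems. We know of no earlier lower bound for DFC-LRR.

Exact spiked-model asymptotics are known for explicit linear sketches of proportional size, through the work of Yang et al. [6] on sketched PCA and Romanov [7] on the randomized SVD. In particular, a fourth-power relation between sketch size and signal strength appears in [7]. Our contribution is to show that the nonlinear program in DFC-LRR cannot escape such a relation, and to find the exact constant.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

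**Notation.** We write $A=U_A\Sigma_AV_A^\top$ for a compact SVD, $\sigma_i(A)$ for the singular values, $A^{(j)}$ for the $j$th column, and $P_A$ for the projection onto the column space. The norm $\|\cdot\|$ is spectral or Euclidean. For $V$ with $r$ orthonormal columns, $\rho_{\max}(Z,V)$ and $\rho_{\min}(Z,V)$ are the extreme eigenvalues of $V^\top P_ZV$. Exact recovery of the span of $V$ means $\operatorname{rank}Z=r$ and $\rho_{\min}=1$. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability, and for matrices they refer to the spectral norm. "With high probability" means with probability tending to one.

## 2 Divide-and-Conquer Segmentation under Noise

### 2.1 Noisy Subspace Segmentation

If the columns of $L_0$ come from independent subspaces, the projection onto its row space is block diagonal [8]. The row space is therefore the target of LRR. We study its recovery in the following model.

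**Definition 1 (Gaussian model).** Fix $k\ge2$ and $d\ge1$, and put $r=kd$. Let $\Pi_1,\dots,\Pi_k$ project $\mathbb R^r$ onto $k$ disjoint groups of $d$ coordinates. Independently for $j\le n$, draw a label $a_j$ uniformly from $\{1,\dots,k\}$ and then $b_j\sim\mathcal N(0,k\Pi_{a_j})$. Set
$$M=L_0+N,\qquad L_0=\sqrt\theta\,UB,\qquad B=[b_1,\dots,b_n].$$
Here $U\in\mathbb R^{m\times r}$ is fixed with orthonormal columns, and $N$ is an independent standard Gaussian matrix.

We let $n\to\infty$ with

$$m\le n\le m^{O(1)},\qquad\theta\to\infty,\qquad\theta=o(\sqrt m),\qquad l\to\infty. \tag{2}$$

The noise in a single column is larger than its signal, but it is spread over $m$ directions. At the level of matrices it is negligible, since $\|N\|/\sigma_r(L_0)=O(\theta^{-1/2})$.

### 2.2 The DFC-LRR Algorithm

DFC-LRR partitions the columns of $M$ at random into $t$ blocks of size $l$. For each block $C$ it solves

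$$\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad C=MZ+S. \tag{3}$$

From the solutions $\hat Z_1,\dots,\hat Z_t$ it forms $\hat Z^{\rm proj}=P_{\hat Z_1}[\hat Z_1,\dots,\hat Z_t]$. The case $l=n$ is LRR.

The estimate of the row space in [1] is the column space of $\hat Z^{\rm proj}$, which equals that of $\hat Z_1$. From now on $C=ME$ denotes the first block, where $E\in\mathbb R^{n\times l}$ selects its columns.

## 3 Theoretical Analysis

### 3.1 Exact Accuracy of Row Space Recovery

The effect of the block size is captured by one number,

$$s_n=\frac{l\,\theta^2\,n}{m(m+n)}.$$

**Theorem 1.** *In the Gaussian model under (2), suppose that $s_n\to s\in[0,\infty]$.*

*(a) If $s<\infty$, then simultaneously for all $\lambda>0$ and all solutions of (3),*
$$\rho_{\max}(\hat Z^{\rm proj},V_{L_0})\le\frac s{1+s}+o(1).$$

*(b) If $s>0$, fix $c\in(1,1+s)$ and let $\lambda^2=c/((m+n)(1+s_n))$. With high probability every solution has rank $r$. Moreover, both $\rho_{\min}(\hat Z^{\rm proj},V_{L_0})$ and $\rho_{\max}(\hat Z^{\rm proj},V_{L_0})$ converge in probability to $1-c/(1+s)$.*

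Letting $c\downarrow1$ shows that (a) is sharp. Consistent recovery is therefore possible exactly when $l\gg m/\theta^2$, a condition that LRR always meets. For square data the condition is $t\ll\theta^2$, regardless of how large $n$ is.

Part (a) allows an oracle to choose $\lambda$ and then select any subspace of the output's column space. It also holds if the loss is replaced by $\|S\|_F^2$, or by a column-weighted $\ell_{2,1}$ norm with arbitrary positive weights. So the obstruction is not a mismatch between the loss and the noise.

### 3.2 Exact Segmentation Error

A poorly aligned subspace might still reveal the labels to a nonlinear procedure. The next result rules this out.

The *error* of a labeling is the fraction of incorrect labels, minimized over renamings of the $k$ classes. Let $\mathcal E(s)$ be the Bayes error for predicting $a_1$ from $\sqrt s\,b_1+\xi$, where $\xi\sim\mathcal N(0,I_r)$ is independent. The Bayes rule picks the coordinate group of largest norm. The function $\mathcal E$ decreases continuously from $\mathcal E(0)=1-1/k$ to $\mathcal E(\infty)=0$. For two lines,
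$$\mathcal E(s)=\frac2\pi\arctan\frac1{\sqrt{1+2s}}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $m=o(n)$.*

*(a) Let $\lambda>0$ be any measurable function of $(C,MM^\top)$, and let $\hat Z_1$ be the solution of (3) of least Frobenius norm. Let $\mathcal F_n$ be any fixed family of $e^{o(n)}$ measurable rules that map $(\hat Z_1,C,MM^\top)$ to a labeling. Then*
$$\liminf_{n\to\infty}\ \mathbb E\min_{f\in\mathcal F_n}\operatorname{error}(f)\ \ge\ \mathcal E(s).$$

*(b) For $s>0$ and $c,\lambda$ as in Theorem 1(b), some rule that uses only the column space of $\hat Z^{\rm proj}$ has error converging in probability to $\mathcal E((1+s)/c-1)$.*

The two parts again meet as $c\downarrow1$. The rules in (a) may know the true subspaces and have unlimited running time. The minimum over $\mathcal F_n$ also grants them $o(n)$ bits of arbitrary advice, for instance from the other machines. The choice of $\lambda$ in [1] depends on the data through $\|M\|$ and is covered.

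**Corollary 3.** *Let $t=t(n)$ be any sequence with $t\to\infty$ and $n/t\to\infty$. There is a Gaussian model with $\|N\|/\sigma_r(L_0)\to0$ in which both of the following hold.*

- *LRR with a suitable $\lambda$ has rank $r$ with high probability, has $\rho_{\min}\to1$, and yields segmentation error tending to $0$.*
- *DFC-LRR with $t$ blocks has $\rho_{\max}\to0$ uniformly in $\lambda$, and every rule covered by Theorem 2(a) has expected error at least $1-1/k-o(1)$.*

*Proof.* Take $\theta=t^{1/4}$ and $m=\lceil n/t^{1/4}\rceil$, so that (2) holds and $m=o(n)$. For $l=n$ we have $s_n\to\infty$. For $l=n/t$ we have $s_n\sim t^{-1/4}\to0$. ∎

### 3.3 A Matching Guarantee for General Matrices

The next theorem makes no distributional assumption on $M$.

**Theorem 4.** *Let $M$ have rank at least $r$ and column norms in $[1,2]$. Let $V$ hold its top $r$ right singular vectors, and suppose that every row of $V$ has squared norm at most $\mu r/n$. Put $\eta=\sigma_{r+1}/\sigma_r$ and $\chi=\sigma_1/\sigma_r$. For $\delta\in(0,1)$ put $L=\log(3n/\delta)$. Suppose that $l\ge8\mu rL$ and*
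$$\epsilon:=19\chi\eta\sqrt r+6\eta^2\sqrt{\min(m,n)L/l}<1.$$
*Then DFC-LRR with $\lambda=3\sqrt t/\sigma_r^2$ satisfies $\operatorname{rank}\hat Z^{\rm proj}=r$ and $\rho_{\min}(\hat Z^{\rm proj},V)\ge1-\epsilon^2$ with probability at least $1-\delta$.*

After rescaling, the Gaussian model has column norms in $[1,2]$ with high probability, and it has $\mu=O(\log n)$, $\chi\to1$ and $\eta\asymp\theta^{-1/2}$ (Lemma 8). Hence $s_n\asymp l/(\eta^4m)$. Theorem 1(a) then says that blocks of size $o(\eta^4\min(m,n))$ give an estimate asymptotically orthogonal to the target. For fixed rank, Gaussian noise is thus a worst case for the block size, up to the factor $L$.

## 4 Conclusion

The logarithmic block size of DFC-LRR depends on having noiseless inliers. In the Gaussian model, noise at relative spectral level $\eta$ forces blocks of order $\eta^4\min(m,n)$, and Theorems 1 and 2 give the exact trade-off at that scale. This does not conflict with the theorem of [1], whose hypotheses exclude dense noise. It complements recent upper bounds on eigenvector approximation from sampled columns [9, 10], which concern spectral methods.

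Our lower bounds apply to the column space of the output, which is the recovery criterion of [1], and to rules based on the first subproblem. They do not cover the right singular vectors of $\hat Z^{\rm proj}$, or combination steps that pool the column spaces of many blocks. An improved algorithm could use such information, whereas retuning $\lambda$ cannot overcome Theorem 1.

## A Proof of Theorem 1

After recording the optimality conditions, we present a deterministic bound valid for every $\lambda$, a stability estimate for the dual solution, and some Gaussian estimates. Sections A.5 and A.6 combine them. Throughout, we use the fact that multiplying $M$ on the left by an orthogonal matrix does not change the solutions $Z$.

### A.1 Conditions for Optimality

**Lemma 5.** *Let $(Z,S)$ solve (3). There is a matrix $Q$ that maximizes $\langle Q,C\rangle$ subject to $\|M^\top Q\|\le1$ and $\max_j\|Q^{(j)}\|\le\lambda$, and for which*
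$$Z=YH,\qquad S=QD,\qquad U_Z=YV_Z,$$
*where $Y=M^\top Q$, $H=(Z^\top Z)^{1/2}$ and $D=\operatorname{diag}(\|S^{(j)}\|/\lambda)$.*

*Proof.* First-order optimality gives $Q\in\lambda\,\partial\|S\|_{2,1}$ with $Y\in\partial\|Z\|_*$. The first inclusion gives the column bound and $S=QD$. The second gives $\|Y\|\le1$ and $YV_Z=U_Z$ [11], hence $YH=Z$. Any feasible $Q'$ satisfies
$$\langle Q',C\rangle=\langle M^\top Q',Z\rangle+\langle Q',S\rangle\le\|Z\|_*+\lambda\|S\|_{2,1},$$
and $Q$ attains equality. ∎

### A.2 A Bound for Every Regularization Parameter

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $M^\top M$, with orthonormal eigenvectors $v_i$. Define
$$V=[v_1,\dots,v_r],\qquad e_i=E^\top v_i,\qquad\Delta_j=\sum_{i=r+1}^j\Big(e_ie_i^\top-\frac1nI_l\Big).$$
The matrices $\Delta_j$ measure how far the trailing eigenvectors are from being isotropic on the block.

**Theorem 6.** *Let $M$ be any matrix for which $C=ME$ has full column rank. Fix $p$ with $r<p\le\operatorname{rank}M$, and set*
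$$\tau^2=\frac1n\sum_{i=r+1}^p\kappa_i^2,\qquad\hat s=\frac{\kappa_1^2\|E^\top V\|^2}{\tau^2},\qquad\varepsilon=\frac{\kappa_{r+1}^2}{\tau^2}\Big(1+2\log\frac{\kappa_{r+1}}{\kappa_p}\Big)\max_{r<j\le p}\|\Delta_j\|.$$
*If $\varepsilon<1$, then every solution of (3), for every $\lambda>0$, obeys*
$$\sqrt{\rho_{\max}(Z,V)}\le\frac1{\sqrt{1-\varepsilon}}\left(\sqrt{\frac{\hat s}{1+\hat s}}+2\sqrt{r\hat s}\,\log\frac{\kappa_1}{\kappa_r}\right).$$

The proof is in Appendix B. It uses the loss only through the relation $S=QD$ with $D\succeq0$. This relation also holds for the squared Frobenius and weighted $\ell_{2,1}$ losses.

### A.3 Stability of the Dual Solution

Split the rows as $M=[X;W]$, where $X$ has $r$ rows, and use the subscripts $X,W$ for the corresponding parts of other matrices. Let $\bar C$ be $C$ with its columns normalized.

**Lemma 7.** *Suppose that the column norms of $C$ are positive and within a factor $2$ of each other, and that $\lambda\|W^\top\bar C_W\|\le1$. Then, in Lemma 5,*

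*(a) $\|Q-\lambda\bar C\|_F\le2\lambda\|\bar C_X\|_F$;*

*(b) if $\operatorname{rank}Z<r$, then $\|Q_X\|\ge\lambda\sigma_r(\bar C_X)$.*

*Proof.* The matrix $[0;\lambda\bar C_W]$ is dual feasible, so
$$\langle Q,C\rangle\ge\lambda\sum_j\|C^{(j)}\|\big(1-\|\bar C_X^{(j)}\|^2\big).$$
Also $\|Q^{(j)}-\lambda\bar C^{(j)}\|^2\le2\lambda^2-2\lambda\langle Q^{(j)},\bar C^{(j)}\rangle$. Multiplying by $\|C^{(j)}\|$ and summing gives
$$\sum_j\|C^{(j)}\|\,\|Q^{(j)}-\lambda\bar C^{(j)}\|^2\le2\lambda^2\sum_j\|C^{(j)}\|\,\|\bar C_X^{(j)}\|^2,$$
which implies (a).

For (b), choose a unit $u\in\mathbb R^r$ with $u^\top XZ=0$, so that $u^\top S_X=u^\top C_X$. Zeroing a column of $Z$ cannot increase $\|Z\|_*$, so optimality gives $\|S^{(j)}\|\le\|C^{(j)}\|$. If $S^{(j)}\ne0$, then $Q^{(j)}=\lambda S^{(j)}/\|S^{(j)}\|$, and hence
$$|u^\top Q_X^{(j)}|\ge\lambda|u^\top\bar C_X^{(j)}|.$$
If $S^{(j)}=0$, the right side vanishes. Summing the squares over $j$ proves (b). ∎

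### A.4 Gaussian Estimates

In the Gaussian model we may take $U$ to consist of the first $r$ coordinate vectors and $C$ of the first $l$ columns. Then $X=\sqrt\theta B+N_X$, and $W$ is standard Gaussian and independent of $X$. Put
$$F=(XX^\top)^{-1/2}X,\qquad R=I-F^\top F,\qquad\Gamma=\frac{W^\top C_W}{\sqrt{m(m+n)}}.$$
We use the following fact [12]. For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.

**Lemma 8.** *Under (2), the following hold.*

*(i) $XX^\top=\theta n(I+o(1))$, $C_XC_X^\top=\theta l(I+o(1))$ and $F=n^{-1/2}B+o(1)$. The columns of $M$ have norms $(1+o(1))\sqrt m$ uniformly, and $\|W\|\le3\sqrt n$ with high probability.*

*(ii) Both $\kappa_1$ and $\kappa_r$ equal $(1+o(1))\theta n$. Also $\kappa_{r+1}\le\|W\|^2$ and $\sum_{i>r}\kappa_i^2=(1+o(1))mn(m+n)$. The projections $VV^\top$, $F^\top F$ and $V_{L_0}V_{L_0}^\top$ differ by $o(1)$.*

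*(iii) If $l=o(m)$, then $\Gamma^\top\Gamma=I+o(1)$ and $F\Gamma=o(1)$.*

*(iv) If $l=o(m)$, then $\max_{r<j\le m}\|\Delta_j\|=o(m/n)$ and $\|E^\top V\|^2=(1+o(1))l/n$.*

*(v) The largest squared row norm of $V$ is $O(n^{-1}\log n)$.*

*Proof.* (i) The first claims follow from the law of large numbers, since $\mathbb E\,b_jb_j^\top=I_r$. The others follow from Gaussian tail bounds, using $\log n=o(m)$ and $\max_j\|X^{(j)}\|^2=O(\theta\log n)=o(m)$. We note the consequence $\|FE\|^2=(1+o(1))l/n$.

(ii) Apply Weyl's inequalities to $M^\top M=X^\top X+W^\top W$. They give the claims on $\kappa_1,\kappa_r,\kappa_{r+1}$. They also show that $\sum_{i>r}\kappa_i^2$ is within $r\|W\|^4$ of $\operatorname{tr}((WW^\top)^2)$. This trace has mean $(m-r)n(m-r+n+1)$. It concentrates because its fourth root is a $1$-Lipschitz function of $W$. Finally, $RX^\top=0$ gives $\|RV\|\le\|W\|/\sqrt{\kappa_r}=o(1)$, and (i) compares $F$ with $B$.

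(iii) The first $l$ rows of $W^\top C_W$ form $C_W^\top C_W=m(I+o(1))$. The remaining rows form $G(C_W^\top C_W)^{1/2}$, where $G$ is an $(n-l)\times l$ standard Gaussian matrix independent of $(X,C_W)$. The Gram matrix is therefore $(m^2+mn)(I+o(1))$. Each of the two groups of rows contributes $O(\sqrt{l/n})$ to $F\Gamma$.

(iv) Given $M$, let $\mathcal O$ be uniform among the orthogonal matrices that fix the row space of $X$ pointwise. Then $M\mathcal O$ has the law of $M$. We may therefore keep the eigenvectors of $M^\top M$ and replace $E$ by $\mathcal OE$.

For an independent $n\times l$ standard Gaussian matrix $G$, we have in distribution
$$\mathcal OE=F^\top FE+n^{-1/2}RGJ,\qquad J=\sqrt n\,(G^\top RG)^{-1/2}(E^\top RE)^{1/2}=I+o(1).$$
Since $\|FG\|=O(\sqrt l)$, this equals $n^{-1/2}GJ+O(\sqrt{l/n})$. The vectors $g_i=G^\top v_i$ are independent standard Gaussians. It follows that, uniformly in $j\le m$,
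$$\Delta_j=\frac1n\sum_{i=r+1}^j(g_ig_i^\top-I)+o(m/n).$$
For fixed $\alpha>0$, the singular value bound makes the sum $o(m)$ on a grid of indices with spacing $\alpha m$. Between grid points, monotonicity of $\sum g_ig_i^\top$ bounds it by $\alpha m+o(m)$. Letting $\alpha\downarrow0$ proves the first claim.

For the second claim, write $V^\top\mathcal OE=(FV)^\top FE+n^{-1/2}(RV)^\top GJ$. By (ii), the two terms have norms $(1+o(1))\sqrt{l/n}$ and $o(\sqrt{l/n})$.

(v) Use the same rotation and write $\mathcal O^\top V=F^\top FV+\mathcal O^\top RV$. The rows of the first term obey the bound because $\max_j\|X^{(j)}\|^2=O(\theta\log n)$. The rows of the second obey it by concentration on the sphere and a union bound. ∎

When $s<\infty$ we have $l=O(m/\theta^2)=o(m)$, so the whole lemma applies. In that case $M^\top C/\sqrt{m(m+n)}$ is the sum of two terms. One has its columns in the row space of $X$ and its top $r$ singular values tending to $\sqrt s$. The other is $\Gamma$, which is asymptotically an isometry into the complement. Hence $M^\top C$ has limiting accuracy $s/(1+s)$, as stated in the introduction.

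### A.5 Proof of the Lower Bound

Fix $\alpha\in(0,1)$, and let $p$ be the last index with $\kappa_p\ge\alpha n$. The later eigenvalues contribute at most $\alpha^2mn^2$ to $\sum_i\kappa_i^2$. Lemma 8 therefore gives
$$\tau^2\ge(1-\alpha^2-o(1))\,m(m+n),\qquad\hat s\le\frac s{1-\alpha^2}+o(1),$$
$$\varepsilon\le\frac{81n^2}{\tau^2}\Big(1+2\log\frac9\alpha\Big)\,o(m/n)=o(1).$$
Moreover $\log(\kappa_1/\kappa_r)=o(1)$, and $C$ has full column rank almost surely. Apply Theorem 6, replace $V$ by $V_{L_0}$ using Lemma 8(ii), and let $\alpha\downarrow0$. None of these estimates involves $\lambda$, so Theorem 1(a) follows. ∎

### A.6 Proof of Attainability

Put $\Lambda_n=\lambda^2(m+n)=c/(1+s_n)$, and let $\Lambda\in[0,1)$ be its limit. From the definition of $s_n$,
$$\Lambda_n\,l/m\le2c/\theta^2. \tag{4}$$
Let $T=\lambda W^\top\bar C_W$. If $s<\infty$, then $T=\sqrt\Lambda\,\Gamma+o(1)$. If $s=\infty$, then $\Lambda=0$ and $\|T\|^2=O(\Lambda_n(1+l/m))=o(1)$. In both cases
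$$T^\top T=\Lambda I+o(1),\qquad FT=o(1).$$
So Lemma 7 applies with high probability. Together with (4), it gives
$$\|W^\top Q_W-T\|\le2\lambda\|W\|\,\|\bar C_X\|_F=O\big(\sqrt{\Lambda_n\theta l/m}\big)=o(1).$$
Since $Y=X^\top Q_X+W^\top Q_W$, we obtain
$$FY=(XX^\top)^{1/2}Q_X+o(1),\qquad RY=T+o(1). \tag{5}$$

Now $I\succeq Y^\top Y=(FY)^\top FY+\Lambda I+o(1)$, so $\|FY\|^2\le1-\Lambda+o(1)$. If $\operatorname{rank}Z<r$, Lemma 7(b) would give
$$\|FY\|^2\ge(1-o(1))\,\theta n\cdot\lambda^2\frac{\theta l}m-o(1)=c-\Lambda-o(1).$$
This is impossible because $c>1$.

Finally, $U_Z=YV_Z$ and (5) yield
$$RU_Z=TV_Z+o(1),\qquad(FU_Z)^\top FU_Z=(1-\Lambda)I+o(1). \tag{6}$$
As $F$ has $r$ rows, the rank of $Z$ is exactly $r$, and all $r$ squared cosines tend to $1-\Lambda$. This proves Theorem 1(b). ∎

## B Proof of Theorem 6

The optimality conditions show that a single matrix-valued filter produces every row of $Y$ in the eigenbasis. The constraint $\|Y\|\le1$ limits this filter on the many trailing eigenvectors. The filter grows at most linearly in the eigenvalue, so it is limited on the leading eigenvectors too.

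### B.1 The Filter

For $\kappa>0$ put $A(\kappa)=\kappa H+D$. Lemma 5 gives $C=MYH+QD$. A null vector of $A(\kappa)$ is annihilated by both $H$ and $D$, and hence by $C$. So $A(\kappa)\succ0$, and we may define
$$\Phi(\kappa)=\kappa A(\kappa)^{-1}=(H+D/\kappa)^{-1}.$$
Multiplying $C=MYH+QD$ on the left by $v_i^\top M^\top$ gives $\kappa_ie_i^\top=v_i^\top YA(\kappa_i)$. Thus
$$Y^\top v_i=\Phi(\kappa_i)e_i\qquad\text{whenever }\kappa_i>0. \tag{7}$$
Although $H$ and $D$ need not commute,
$$0\preceq\frac{d\Phi}{d\log\kappa}=\Phi\,(D/\kappa)\,\Phi\preceq\Phi. \tag{8}$$
Hence on $(0,\kappa]$ the function $\Phi$ is bounded by $\|\Phi(\kappa)\|$, and it is Lipschitz in the logarithm of its argument with that same constant.

Write $A_0=A(\kappa_{r+1})$ and $g=\tau\|A_0^{-1}\|$. Since $A(\kappa_1)\succeq A_0$,
$$\|\Phi(\kappa_{r+1})\|=g\kappa_{r+1}/\tau,\qquad\|\Phi(\kappa_1)\|\le g\kappa_1/\tau.$$

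### B.2 The Trailing Eigenvectors

Fix a unit $x\in\mathbb R^l$ and put $w_i=\Phi(\kappa_i)x$ for $r<i\le p$. Summation by parts gives
$$\sum_{i=r+1}^p\Big((e_i^\top w_i)^2-\frac{\|w_i\|^2}n\Big)=w_p^\top\Delta_pw_p+\sum_{i=r+1}^{p-1}(w_i-w_{i+1})^\top\Delta_i(w_i+w_{i+1}).$$
By (8), the absolute value of the right side is at most
$$\|\Phi(\kappa_{r+1})\|^2\Big(1+2\log\frac{\kappa_{r+1}}{\kappa_p}\Big)\max_j\|\Delta_j\|=\varepsilon g^2.$$
By Cauchy–Schwarz and $A(\kappa_i)\preceq A_0$,
$$\|w_i\|\ge x^\top\Phi(\kappa_i)x\ge\frac{\kappa_i}{x^\top A(\kappa_i)x}\ge\frac{\kappa_i}{x^\top A_0x}.$$
Expanding $Yx$ in the basis $(v_i)$ and using (7), we find
$$1\ge\|Yx\|^2\ge\|V^\top Yx\|^2+\frac{\tau^2}{(x^\top A_0x)^2}-\varepsilon g^2.$$
Taking $x$ to be a bottom eigenvector of $A_0$ shows that $g^2\le1/(1-\varepsilon)$. Substituting this back gives, for every unit $x$,
$$\|V^\top Yx\|^2+\frac{\tau^2}{(x^\top A_0x)^2}\le\frac1{1-\varepsilon}. \tag{9}$$

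### B.3 The Leading Eigenvectors

If $\hat s=0$, then $V^\top Y=0$ by (7), and the theorem follows. Otherwise let $Y_0=V^\top E\,\Phi(\kappa_1)$. By (7) and (8),
$$\|V^\top Y-Y_0\|\le\|E^\top V\|_F\,\frac{g\kappa_1}\tau\log\frac{\kappa_1}{\kappa_r}\le\zeta:=\sqrt{\frac{r\hat s}{1-\varepsilon}}\,\log\frac{\kappa_1}{\kappa_r}.$$
Let $\sigma=\|Y_0\|$, with unit left and right singular vectors $u$ and $x$. Since $Y_0A(\kappa_1)=\kappa_1V^\top E$,
$$\sigma\,x^\top A_0x\le\sigma\,x^\top A(\kappa_1)x=\kappa_1u^\top V^\top Ex\le\tau\sqrt{\hat s}.$$
For this $x$ we thus have $\tau/(x^\top A_0x)\ge\sigma/\sqrt{\hat s}$ and $\|V^\top Yx\|+\zeta\ge\sigma$. By (9) and the triangle inequality in $\mathbb R^2$,
$$\sigma\sqrt{1+1/\hat s}\le(1-\varepsilon)^{-1/2}+\zeta.$$
The theorem follows from $\|V^\top U_Z\|=\|V^\top YV_Z\|\le\sigma+\zeta$. ∎

## C Proof of Theorem 2

For part (a) we may assume $s<\infty$. We simulate the solver's output from a Gaussian channel of any strength $s'>s$, together with side information that says little about the labels. We keep the coordinates of Section A.4.

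Let $M',X',B',a'$ denote the data, signal rows, coefficients and labels of the $n-l$ points outside the first block. Put $F'=(X'X'^\top)^{-1/2}X'$. Since $l=o(n)$, it suffices to count errors on these points.

### C.1 Symmetry of the Solution

Let $\mathcal G=(C,M'M'^\top)$, which carries the same information as $(C,MM^\top)$. By Lemma 5, every solution has the form $M^\top A$. The objective and the Frobenius norm, viewed as functions of $A$, depend on the data only through $\mathcal G$. Hence $\hat Z_1=M^\top A(\mathcal G)$.

The input of a rule is therefore a function of $(\mathcal G,Z')$, where $Z'=M'^\top A(\mathcal G)$. Both $X'Z'$ and $Z'^\top Z'$ are functions of $\mathcal G$.

Consider the group of orthogonal maps of $\mathbb R^{n-l}$ that fix the row space of $X'$ pointwise. Given $(B',X',C)$, it preserves the law of $M'$ and leaves $\mathcal G$ unchanged. So, given $(B',X',\mathcal G)$, the matrix $Z'$ is uniform on its orbit
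$$\{\tilde Z:\ X'\tilde Z=X'Z',\ \ \tilde Z^\top\tilde Z=Z'^\top Z'\}. \tag{10}$$

Write $Z'=U_{Z'}\Theta$, with $\Theta=\Sigma_{Z'}V_{Z'}^\top$ computed from $Z'^\top Z'$, and put $J=F'U_{Z'}$. Then $\Theta$ and $J$ are functions of $\mathcal G$. We claim that
$$\|J\|^2\le\frac s{1+s}+o(1). \tag{11}$$
Projecting away the row space of $B$ leaves a Gaussian matrix, so $\sigma_m(M)\ge(1-o(1))\sqrt n$ because $m=o(n)$. Also $\|C\|=O(\sqrt m)$. Every unit vector in the row space of $M$ therefore has norm at most $\|C\|/\sigma_m(M)=o(1)$ on the first block. Deleting those coordinates changes cosines within that row space by $o(1)$, and (11) follows from Theorem 1(a) and Lemma 8(ii).

### C.2 Simulation from a Gaussian Channel

Fix $s'>s$. Let $\Xi_1$ and $\Xi_2$ be fresh standard Gaussian matrices with $r$ and $l$ rows and $n-l$ columns. Define
$$\Psi=\begin{bmatrix}\sqrt{s'/\theta}\,X'+\Xi_1\\\Xi_2\end{bmatrix},\qquad\mathcal S=(X'\Psi^\top,\ X'X'^\top).$$

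**Lemma 9.** *From $(\Psi,\mathcal S,\mathcal G)$ and independent randomness, one can construct $\tilde Z$ such that the laws of $(a',\mathcal G,\tilde Z)$ and $(a',\mathcal G,Z')$ have total variation distance $o(1)$.*

*Proof.* The matrix $K=F'P_{\Psi^\top}$ is a function of $(\Psi,\mathcal S)$. Projecting onto only the first $r$ rows of $\Psi$ and applying the law of large numbers shows that
$$KK^\top\succeq\Big(\frac{s'}{1+s'}-o(1)\Big)I.$$
By (11), the event $\|J\|<\sigma_r(K)$ has high probability. Off this event, set $\tilde Z=0$.

On the event, the row space of $\Psi$ meets $\ker K$ in dimension $l$. Draw a uniform orthonormal frame $\Omega$ of $\operatorname{rank}Z'\le l$ vectors in this intersection, and set
$$\tilde Z=\Big(K^+J+\Omega\big(I-J^\top(KK^\top)^{-1}J\big)^{1/2}\Big)\Theta.$$
The two summands have orthogonal ranges inside the row space of $\Psi$. Hence $F'\tilde Z=J\Theta$ and $\tilde Z^\top\tilde Z=\Theta^\top\Theta$, so $\tilde Z$ lies in the orbit (10).

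Given $(B',X',\mathcal G)$, the group of Section C.1 preserves the law of $\Psi$, the value of $\mathcal S$ and the event. The construction is equivariant in law under this group. So, conditionally on the event, $\tilde Z$ is uniform on the orbit, just as $Z'$ is. ∎

### C.3 The Side Information

We write $I$ for mutual information and $h$ for differential entropy.

**Lemma 10.** $I(a';\mathcal G,\tilde Z\mid\Psi)=o(n)$.

*Proof.* By rotation invariance of the rows of $M'$ below $X'$, the law of $\mathcal G$ given $(B',X',\Psi)$ depends only on $X'X'^\top$. The labels are a function of $B'$. By data processing, it suffices to bound $I(B';\mathcal S\mid\Psi)$.

Let $q=l+r$. Let $\Psi_0$ and $\Psi_\perp$ be orthonormal bases for the row space of $\Psi$ and its complement. Given $\Psi$, knowing $\mathcal S$ is equivalent to knowing
$$\mathcal S_1=X'\Psi_0\in\mathbb R^{r\times q},\qquad\mathcal S_2=X'\Psi_\perp\Psi_\perp^\top X'^\top.$$
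Given $(B',\Psi)$, the entries of $X'$ are independent Gaussians of variance $v=1/(1+s'/\theta)$, and $v\in[1/2,1]$ for large $n$. So $\mathcal S_1$ and $\mathcal S_2$ are conditionally independent, and
$$h(\mathcal S_1\mid B',\Psi)\ge\tfrac{rq}2\log(\pi e).$$
After a rotation, the conditional mean of $X'\Psi_\perp$ is supported on $r$ columns. Thus $\mathcal S_2$ is the sum of $v$ times a central $r\times r$ Wishart matrix with $r+1$ degrees of freedom and a conditionally independent matrix. It follows that $h(\mathcal S_2\mid B',\Psi)\ge-O(1)$.

In the other direction, $\mathbb E\|\mathcal S_1\|_F^2\le rn(\theta+1)$, and each entry of $\mathcal S_2$ has mean absolute value at most $n(\theta+1)$. The Gaussian and Laplace maximum-entropy bounds then give
$$I(B';\mathcal S\mid\Psi)\le\frac{rq}2\log\frac{2n(\theta+1)}q+O(\log n).$$
Since $q\theta^2=O(m)$, we have $q/n\to0$ and eventually $\theta+1\le n/q$. The right side is therefore at most $rq\log(2n/q)+O(\log n)=o(n)$. ∎

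### C.4 Proof of the Lower Bound

By Lemma 9 we may work in the simulated experiment. Let $\mathcal D$ consist of $\mathcal G$, $\tilde Z$, and the rule and renaming of classes that make the fewest errors on $a'$. The last two have entropy at most $\log(k!\,|\mathcal F_n|)=o(n)$. The labels are independent given $\Psi$, so Lemma 10 gives
$$\sum_{j>l}I(a_j;\mathcal D\mid\Psi)\le I(a';\mathcal D\mid\Psi)=o(n).$$
The Bayes error for $a_j$ given $\Psi$ is $\mathcal E(vs')\ge\mathcal E(s')$. By Pinsker's inequality, any prediction $\hat a_j$ made from $(\Psi,\mathcal D)$ satisfies
$$\mathbb P(\hat a_j\ne a_j)\ge\mathcal E(s')-\sqrt{I(a_j;\mathcal D\mid\Psi)/2}.$$
Average over $j$, apply Jensen's inequality, and let $s'\downarrow s$. This proves Theorem 2(a). ∎

### C.5 Proof of Attainability

Let $\Lambda=c/(1+s)$. By (6), the column space of $\hat Z_1$ has an orthonormal basis $\hat U$ with $F\hat U=\sqrt{1-\Lambda}\,I+o(1)$. Using Lemma 8 and $m=o(n)$,
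$$\sqrt n\,\hat U=\sqrt{1-\Lambda}\,B^\top+\sqrt\Lambda\,W^\top\Omega+o(\sqrt n).$$
If $s<\infty$, then $\Omega$ is a data-dependent orthonormal $r$-frame in the column space of $C_W$. If $s=\infty$, the middle term is absent. Since $r$ is fixed, the error is also $o(\sqrt n)$ in Frobenius norm.

Let $\nu$ be the law of $(a_1,\sqrt{1-\Lambda}\,b_1+\sqrt\Lambda\,\xi)$. We claim that the empirical law of the labels paired with the rows of $\sqrt n\,\hat U$ converges weakly to $\nu$ in probability. For $s=\infty$ this is the law of large numbers.

For $s<\infty$, condition on $C$. For each fixed frame $\Omega$, the pairs
$$\big(a_j,\ \sqrt{1-\Lambda}\,b_j+\sqrt\Lambda\,\Omega^\top W^{(j)}\big),\qquad j>l,$$
are independent with law $\nu$. By Hoeffding's inequality, the average of a bounded Lipschitz function deviates from its mean by a fixed amount with probability exponentially small in $n$. The frames admit a net of any fixed accuracy with $e^{O(l)}=e^{o(n)}$ elements. A union bound covers the net, and $\|W\|\le3\sqrt n$ extends the estimate to all frames. This proves the claim.

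The rule is as follows. Among the orthonormal bases of the column space, choose one whose rows, scaled by $\sqrt n$, have empirical law closest to the second marginal of $\nu$ in the bounded-Lipschitz metric. Label each point by the coordinate group in which its row has the largest norm.

The orthogonal group of $\mathbb R^r$ is compact. So the chosen basis differs from $\hat U$ by an orthogonal matrix that approaches the symmetry group of that marginal. The marginal is a mixture of centered Gaussians with covariances $\Lambda I+k(1-\Lambda)\Pi_a$. Their characteristic functions are linearly independent, so every symmetry permutes the $\Pi_a$. Ties between groups have $\nu$-measure zero. The error therefore converges to the Bayes error under $\nu$, which is
$$\mathcal E\big((1-\Lambda)/\Lambda\big)=\mathcal E\big((1+s)/c-1\big).\qquad\blacksquare$$

## D Proof of Theorem 4

We use the matrix Chernoff inequality for sampling without replacement [13, Thm. 2.2], in the following form. Let $\Sigma$ be the sum of a uniform sample from a finite family of positive semidefinite $p\times p$ matrices of norm at most $b$. Let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of $\mathbb E\Sigma$. Then
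$$\mathbb P\big(\lambda_{\min}(\Sigma)\le\omega_-/2\big)\le pe^{-\omega_-/(8b)},\qquad\mathbb P\big(\|\Sigma\|\ge x\big)\le pe^{-\omega_+/b}(e\omega_+/x)^{x/b}\quad(x\ge\omega_+).$$

Rotate $M$ into its left singular basis. Then $X=\operatorname{diag}(\sigma_1,\dots,\sigma_r)V^\top$, $WV=0$ and $\|W\|=\sigma_{r+1}$.

Apply the inequality first to the outer products of the rows of $V$, with $b=\mu r/n$ and $\omega_\pm=l/n$. Then apply it to the outer products of the vectors $W^\top W^{(j)}$, with $b=4\sigma_{r+1}^2$ and $\omega_+=l\sigma_{r+1}^4/n$. With probability at least $1-\delta$,
$$\frac l{2n}I\preceq V^\top EE^\top V\preceq\frac{2l}nI,\qquad\|W^\top C_W\|^2\le e^2\frac ln\sigma_{r+1}^4+4\sigma_{r+1}^2L.$$
We work on this event.

The column norms are at least $1$, so $n\le\|M\|_F^2\le r\sigma_1^2+\min(m,n)\sigma_{r+1}^2$. Therefore
$$\lambda\|W^\top\bar C_W\|\le3e\eta^2+6\chi\eta\sqrt{rL/l}+6\eta^2\sqrt{\min(m,n)L/l}\le\epsilon<1,$$
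and Lemma 7 applies. Since $\|\bar C_X\|_F\le\sigma_1\sqrt{2rl/n}$, part (a) of the lemma gives
$$\|W^\top(Q_W-\lambda\bar C_W)\|\le6\sqrt2\,\chi\eta\sqrt r.$$
We add the two estimates, using $L/l\le1/8$ and $3e+6/\sqrt8+6\sqrt2<19$, to get $\|W^\top Q_W\|\le\epsilon$. Hence
$$\|(I-VV^\top)U_Z\|=\|W^\top Q_WV_Z\|\le\epsilon<1,$$
which forces $\operatorname{rank}Z\le r$.

If the rank were smaller than $r$, Lemma 7(b) and $\sigma_r(\bar C_X)\ge\tfrac12\sigma_r\sqrt{l/(2n)}$ would give
$$1\ge\|V^\top Y\|\ge\sigma_r\,\lambda\,\sigma_r(\bar C_X)\ge\frac3{2\sqrt2}>1.$$
So the rank is $r$, and $\rho_{\min}(Z,V)\ge1-\epsilon^2$. ∎
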